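# THE SPEED OF RESTARTED GMRES FOR A ONE-DIMENSIONAL CONVECTION–DIFFUSION SYSTEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Discretized convection–diffusion equations are a standard source of nonsymmetric linear systems, and restarted GMRES [16] is a standard method for solving them. One usually expects a longer restart to save iterations. The tables of Yun [19] show the opposite. For a five-point convection–diffusion matrix on three grids, GMRES(10) takes 158, 207 and 261 iterations, while GMRES(20) takes 194, 258 and 359. His mathematically equivalent algorithm GMORTH(k) behaves in the same way. We ask whether this stencil systematically penalizes long restarts.

Small examples in which a shorter restart wins were given by Eiermann, Ernst and Schneider [6] and by Embree [7]. Duintjer Tebbens and Meurant [5] construct matrices with prescribed restarted convergence. For a given matrix, the behavior of successive cycles has been studied mainly in the Hermitian and normal cases [3, 17], and for GMRES(1) through its asymptotic convergence factor [10]. For unrestarted GMRES there are detailed results on nonnormal tridiagonal Toeplitz matrices [2, 13, 14]. Ernst [8] and Liesen and Strakoš [15] relate its slow initial phase to the time needed to carry boundary data across the grid. We know of no result giving the speed of this transport when the method is restarted.

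We consider, in exact arithmetic, the system $Ax=b$ of order $N$ with
$$A=A_\delta=\operatorname{tridiag}(-1-\delta,\;2,\;-1+\delta),\qquad b=(1+\delta)e_1,\qquad x_0=0,$$
where $0<\delta<1$ and $-1-\delta$ is the subdiagonal entry. Yun's matrix is $I\otimes A_\delta+A_\gamma\otimes I$. Values of $\delta$ near 1 arise from upwind differences when convection dominates. Let $M=(A+A^T)/2$ and $q=(1-\delta)/(1+\delta)$. We write $x(j)$ for the entries of $x$ and $\|x\|$ for its Euclidean norm. The positive constants $C,c$ depend only on $\delta$ unless stated otherwise.

A *run* consists of $m$ successive GMRES cycles of arbitrary lengths, with $n$ iterations in total. Its final iterate and residual are $x_n$ and $r_n$. Thus $n$ iterations of GMRES(k) form a run with $m=\lceil n/k\rceil$. The solution
$$x_*(j)=\frac{1-q^{N+1-j}}{1-q^{N+1}}$$
is close to 1 outside a boundary layer. With $w(j)=1-q^j$, we define the *advance* of the run by
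$$X_n=(x_n,w).$$
It measures how much of the solution has been filled in. Since $0<w(j)<1$ and $(x_*,w)\ge N-1/\delta$, we have
$$\|x_*-x_n\|_1\ge N-X_n-1/\delta. \tag{1.1}$$

We prove the following results for this system.

* Every run with $n\le N-2$ satisfies $|X_n-n/2|\le Cn(m/n)^{1/6}$. Long restarts therefore advance half a grid point per iteration, whatever the value of $\delta$. As $m/n\to0$, the harmonic Ritz values of these runs equidistribute on an ellipse, away from the eigenvalues.
* For every $\epsilon>0$ and $k_0(\delta,\epsilon)\le k\le N-2$, GMRES(k) needs more than $(2-\epsilon)N-k-1$ iterations to bring the relative residual below $e^{-\epsilon N}$. Unrestarted GMRES terminates after $N$.
* For large $n\le N-2$, GMRES(1) advances faster than all sufficiently long restarts if $\delta>1/2$. If $\delta>1/\sqrt2$, its speed is $1/(2\delta)$, and every restart length $k\ge2$ is strictly slower.

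Section 2 expresses the advance through the direction vectors of GMORTH. Long restarts are treated in Section 3 and short ones in Section 4. In Section 5 we compare them and say which cases remain open.

## 2. GMORTH algorithm applied to the convection–diffusion system

We use GMORTH [19], a form of restarted ORTHODIR [18], with normalized directions. It produces the GMRES iterates.

ALGORITHM 1: ONE GMORTH CYCLE OF LENGTH $k$

1. Given $x$, set $r=b-Ax$ and $\tilde p_1=r$.
2. **For** $i=1,\dots,k$ **do:**
   * $p_i=\tilde p_i/\|A\tilde p_i\|$ and $v_i=Ap_i$;
   * if $i<k$, then $\tilde p_{i+1}=v_i-\sum_{j\le i}(Av_i,v_j)p_j$.
3. Replace $x$ by $x+\sum_{i\le k}(r,v_i)p_i$.

The vectors $v_1,\dots,v_j$ are an orthonormal basis of $V_j=\langle Ar,\dots,A^jr\rangle$. All spans are taken over $\mathbb C$.

We regard $\mathbb C^N$ as a subspace of $\ell^2(\mathbb Z)$ and put $\hat x(z)=\sum_jx(j)z^j$. An integral without a displayed measure is the mean over the unit circle $z=e^{i\theta}$. The matrix $A$ is the compression of the normal operator $L$ that multiplies $\hat x$ by
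$$a(z)=2-(1+\delta)(z+q/z).$$
Direct calculation gives
$$\widehat{Ax}(z)=a(z)\hat x(z)+(1-\delta)x(1)+(1+\delta)x(N)z^{N+1}, \tag{2.1}$$
$$a(z)-a(\zeta)=-(1+\delta)(z-\zeta)\bigl(1-q/(z\zeta)\bigr). \tag{2.2}$$
On the unit circle, put $h=\operatorname{Re}a=2-2\cos\theta$ and $\varphi=\operatorname{Re}(1/a)$. Then $|a|^2=4\delta^2h+(1-\delta^2)h^2\le4h$, and
$$\varphi=\frac1{(1+\delta)^2|1-qe^{i\theta}|^2}=\frac1{4\delta}\Bigl(1+2\sum_{l\ge1}q^l\cos l\theta\Bigr). \tag{2.3}$$
In particular, $\|A\|\le\|L\|\le4$ and $\|Ax\|^2\le4(Mx,x)$. The formula for $|a|^2$ and the boundary terms in (2.1) yield
$$A^TA=4\delta^2M+(1-\delta^2)M^2+2\delta(1-\delta)e_1e_1^T-2\delta(1+\delta)e_Ne_N^T. \tag{2.4}$$
Subtracting the same identity with $\delta$ replaced by $-\delta$ gives
$$\|Ax\|^2-\|A^Tx\|^2=4\delta\bigl(|x(1)|^2-|x(N)|^2\bigr). \tag{2.5}$$
Finally,
$$A^Tw=(1+\delta)(1-q^{N+1})e_N. \tag{2.6}$$

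LEMMA 2.1. *Let $f$ be a polynomial of degree $d<N$ with leading coefficient $f_d$, and let $v=f(A)b$. Then*

(a) *$v(j)=0$ for $j>d+1$, and $|v(d+1)|=|f_d|(1+\delta)^{d+1}$;*

(b) *$(v,w)=2\delta f(0)$;*

(c) *$\hat v(z)-\hat v(q/z)=(1+\delta)(z-q/z)f(a(z))$.*

*Proof.* Part (a) holds because $A$ is tridiagonal. Part (b) follows from (a), (2.6) and $(b,w)=2\delta$. For monomials, (c) follows by induction from (2.1), since $a(q/z)=a(z)$ and the constant term cancels. The general case follows by linearity. ∎

By (a), a run with $n\le N-2$ does not break down and does not depend on $N$. All its vectors $p_i,v_i$ have last entry zero.

The next lemma includes the known description of the GMRES polynomial by harmonic Ritz values (cf. [9]).

LEMMA 2.2. *Consider a cycle of length $k$ in a run with $n\le N-2$. Let $\Pi$ be the orthogonal projector onto $V_k$, and let $Z=\Pi A^{-1}|_{V_k}$. Then $H=Z^{-1}$ exists, $\|H\|\le4$, and $Hv_i=Av_i$ for $i<k$. The eigenvalues of $H$ lie in $\Delta=\{\lambda:|\lambda-2|\le2\}$. The residual polynomial of the cycle is $\pi(\lambda)=\det(I-\lambda Z)$.*

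*Proof.* For $v=Ax\in V_k$ we have $\operatorname{Re}(Zv,v)=(Mx,x)\ge\|v\|^2/4$. This gives the existence of $H$, the norm bound and the location of the eigenvalues. For $i<k$ we have $Av_i\in V_k$ and $ZAv_i=v_i$. Consequently $\Pi\pi(A)r=Z\pi(H)Ar$, which vanishes by the Cayley–Hamilton theorem. Since $\pi(0)=1$, the vector $\pi(A)r$ is the GMRES residual. ∎

Let $\mu_1,\dots,\mu_n$ be the *harmonic Ritz values* of the run, that is, the eigenvalues of the operators $H$ of all its cycles. Then $r_n=P(A)b$ with $P(\lambda)=\prod_i(1-\lambda/\mu_i)$. When a whole run is considered, we number its vectors $p_i,v_i$ consecutively from 1 to $n$. Put
$$s_l(v)=\int\cos(l\theta)\,|\hat v|^2,\qquad S_l=\sum_{i=1}^ns_l(v_i).$$

THEOREM 2.3. *Every run with $n\le N-2$ satisfies*
$$X_n=2\delta\sum_{i=1}^n\frac1{\mu_i}=2\delta\sum_{i=1}^n(p_i,Ap_i) \tag{2.7}$$
*and*
$$\Bigl|X_n-\frac n2-\sum_{l\ge1}q^lS_l\Bigr|\le Cm. \tag{2.8}$$

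*Proof.* Lemma 2.1(b) with $f=(1-P)/\lambda$ gives the first equality. The second holds because the trace of $Z$ is the sum of $(p_i,v_i)$ over the cycle.

By (2.4), every $x$ with $x(N)=0$ satisfies $2\delta(1-\delta)|x(1)|^2\le\|Ax\|^2$. Taking $x=\sum p_i(1)p_i$, summed over one cycle, shows that $\sum p_i(1)^2\le C$ in each cycle. By (2.1),
$$(p_i,Ap_i)=\int\varphi\,|a\hat p_i|^2=\int\varphi\,\bigl|\hat v_i-(1-\delta)p_i(1)\bigr|^2 .$$
Bessel's inequality gives $\sum|\int\varphi\hat v_i|^2\le C$ in each cycle. Hence, by the Cauchy–Schwarz inequality, the terms containing $p_i(1)$ contribute $O(1)$ per cycle. Now (2.3) gives (2.8). ∎

EXAMPLE 2.4. Let $n\le N-2$. The vector $y(j)=j(1+q^j)$ satisfies $A^Ty=-2\delta w$ except in the last entry. Therefore
$$X_n=\frac1{2\delta}\sum_jj(1+q^j)r_n(j)-\frac1\delta .$$
Since $(r_n,w)=2\delta$, the advance is essentially the center of mass of the residual. For unrestarted GMRES, $r_n$ is the shortest vector supported on $\{1,\dots,n+1\}$ with $(r_n,w)=2\delta$. It is proportional to $w$ on that set, so $X_n=n/2+O(1)$.

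## 3. Long restarts

By (2.8), the speed is close to $1/2$ if the average of the densities $|\hat v_i|^2$ is nearly uniform. Vectors from different cycles are not orthogonal. We show that they nevertheless repel one another as Leja points do, and we adapt the classical energy argument for such points [12]. That successive cycles tend to complement one another was observed by Zhong and Morgan [20].

Fix a run with $n\le N-2$, and set
$$\eta=\tfrac12(m/n)^{1/3},\qquad\rho=1-\eta,\qquad g_l=\frac{\rho^l+q^l}{l},\qquad G=\sum_{l\ge1}g_l\le C\log\frac1\eta .$$
To each $v_i$ we attach the potential
$$u_i(\theta)=\sum_{l\ge1}g_l\,s_l(v_i)\cos l\theta,$$
which satisfies $|u_i|\le G$. The first lemma is a Szegő-type estimate in the spirit of Laptev and Safarov [11].

LEMMA 3.1. *Let $v_1,\dots,v_j$ be the first $j$ vectors of a cycle. Let $B$ be an operator on $V_j$ with $\|B\|\le4$ and $Bv_i=Av_i$ for $i<j$. Then, for every $\theta$,*
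$$\log\bigl|\det\bigl(a(e^{i\theta})I-B\bigr)\bigr|\le j\log(1+\delta)+j\eta-\sum_{i\le j}u_i(\theta)+C\eta^{-2}.$$

*Proof.* Put $z=e^{i\theta}$ and $\lambda=a(z)$. For $|\zeta|=1$ let
$$f(\zeta)=(1+\delta)\rho^{-1/2}\,|1-\rho\zeta\bar z|\,|1-q\zeta z| .$$
We have $|1-\rho\xi|^2=\eta^2+\rho|1-\xi|^2$ for $|\xi|=1$, so (2.2) gives $f(\zeta)\ge|\lambda-a(\zeta)|$. Also $f\ge2\delta\eta$, and $f$ has Lipschitz constant at most $C$. The density $|\hat v_i|^2$ is even because $v_i$ is real. Expanding the logarithms therefore gives
$$\int\log f\,|\hat v_i|^2=\log\frac{1+\delta}{\sqrt\rho}-u_i(\theta)\le\log(1+\delta)+\eta-u_i(\theta). \tag{3.1}$$

Let $\Pi$ be the orthogonal projector of $\ell^2(\mathbb Z)$ onto $V_{j-1}$, and let $\|\cdot\|_F$ be the Hilbert–Schmidt norm. By (2.1), $LV_{j-1}\subset V_j+\langle e_0\rangle$. Thus $(I-\Pi)L\Pi$ has rank at most 2, and $\|(I-\Pi)L\Pi\|_F^2\le32$. Since $L$ is normal,
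$$\|(I-\Pi)L^*\Pi\|_F^2=\|L^*\Pi\|_F^2-\|\Pi L^*\Pi\|_F^2=\|(I-\Pi)L\Pi\|_F^2 .$$
If $K$ is the integral kernel of $\Pi$ on the circle, it follows that
$$\iint|a(\zeta)-a(\zeta')|^2\,|K(\zeta,\zeta')|^2=\|L\Pi-\Pi L\|_F^2\le64 .$$
By (2.2), $|a(\zeta)-a(\zeta')|\ge2\delta|\zeta-\zeta'|\ge c|f(\zeta)-f(\zeta')|$. Regarding $f$ as a multiplication operator, we obtain
$$\|(I-\Pi)f\Pi\|_F\le\|f\Pi-\Pi f\|_F\le C.$$

Choose an orthonormal basis $y_1,\dots,y_{j-1}$ of $V_{j-1}$ consisting of eigenvectors of $\Pi f\Pi$. The eigenvalues are $\gamma_i=\int f|\hat y_i|^2\ge2\delta\eta$. The numbers
$$\sigma_i^2=\int(f-\gamma_i)^2|\hat y_i|^2=\|(I-\Pi)fy_i\|^2$$
have sum at most $C$. Hadamard's inequality in the basis $y_1,\dots,y_{j-1},v_j$ gives
$$|\det(\lambda I-B)|\le8\prod_{i<j}\|(\lambda I-L)y_i\|\le8\prod_{i<j}(\gamma_i^2+\sigma_i^2)^{1/2}.$$
Here $\frac12\log(\gamma_i^2+\sigma_i^2)\le\log\gamma_i+C\sigma_i^2\eta^{-2}$, and
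$$\log\gamma_i-\int\log f\,|\hat y_i|^2\le\int\Bigl(\frac{\gamma_i}f-1\Bigr)|\hat y_i|^2=\int\frac{(f-\gamma_i)^2}{f\gamma_i}|\hat y_i|^2\le C\sigma_i^2\eta^{-2}.$$
Sum over $i<j$, and use $\sum_{i<j}|\hat y_i|^2=\sum_{i<j}|\hat v_i|^2$ together with (3.1). Adding the missing term $i=j$ costs at most $G\le C\eta^{-2}$. ∎

LEMMA 3.2. *We have $\sum_{l\ge1}g_lS_l^2\le Cn^2\eta$.*

*Proof.* Number the vectors through the whole run, and put $U_i=u_1+\dots+u_i$, $U_0=0$. Let $R=n\eta+Cm\eta^{-2}$, with the constant of Lemma 3.1. Since $m=8n\eta^3$, we have $R=O(n\eta)$.

Suppose $v_i$ is the $(j+1)$-st vector of a cycle with initial residual $r$. Then $v_i$ is a multiple of $\chi(A)Ar$, where $\chi$ is the characteristic polynomial of the compression of $A$ to $V_j$ (and $\chi=1$ if $j=0$). Indeed, $\chi(A)Ar$ is orthogonal to $V_j$ by the Cayley–Hamilton theorem.

Applying Lemma 2.2 to the earlier cycles, we can write $v_i=\beta AQ(A)b$, where $Q$ is monic of degree $i-1$. This $Q$ is a product of at most $m$ determinants covered by Lemma 3.1, and together they involve precisely $v_1,\dots,v_{i-1}$. Hence
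$$|Q(a(e^{i\theta}))|\le(1+\delta)^{i-1}e^{R-U_{i-1}(\theta)}.$$
Since $\|v_i\|=1$, Lemma 2.1(a) gives $|\beta|(1+\delta)^{i+1}\le1$. Lemma 2.1(c) now yields
$$|\hat v_i(e^{i\theta})|\le8e^{R-U_{i-1}(\theta)}+|\hat v_i(qe^{-i\theta})| .$$
We use this bound on the set where $U_{i-1}>R$. As $te^{-2t}$ is bounded for $t\ge0$ and $U_{i-1}\le nG$,
$$\int U_{i-1}|\hat v_i|^2\le R+\int(U_{i-1}-R)_+|\hat v_i|^2\le R+C+2nG\int|\hat v_i(qe^{-i\theta})|^2 .$$
By Bessel's inequality, the sum of $|\hat v_i(qe^{-i\theta})|^2$ over one cycle is at most $q^2/(1-q^2)$. Therefore
$$\sum_lg_lS_l^2=\sum_{i,l}g_ls_l(v_i)^2+2\sum_i\int U_{i-1}|\hat v_i|^2\le nG+2n(R+C)+CnmG .$$
The right side is $O(n^2\eta+nm\eta^{-2})=O(n^2\eta)$. ∎

THEOREM 3.3. *Let $0<\delta<1$. Every run with $m$ cycles and $n\le N-2$ iterations satisfies*
$$\Bigl|X_n-\frac n2\Bigr|\le Cn\Bigl(\frac mn\Bigr)^{1/6}.$$

*Proof.* Since $g_l\ge q^l/l$, Lemma 3.2 gives
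$$\Bigl|\sum_lq^lS_l\Bigr|^2\le\Bigl(\sum_llq^l\Bigr)\sum_lg_lS_l^2\le Cn^2\eta .$$
Insert this in (2.8). ∎

The speed also determines where the harmonic Ritz values lie. For $\sqrt q<\tau\le1$, let $E_\tau$ be the closed region bounded by the ellipse $a(\tau e^{i\theta})$, and let $E=E_1$. These ellipses are confocal, the eigenvalues of $A$ lie between the foci, and $0\in\partial E$.

Let $\omega$ be the image of $d\theta/2\pi$ under $\theta\mapsto a(e^{i\theta})$. It is the equilibrium measure of $E$. For a measure $\nu$ put $\Phi_\nu(\lambda)=\int\log|\lambda-\mu|\,d\nu(\mu)$. By (2.2),
$$\Phi_\omega=\log(1+\delta)\ \text{ on }E,\qquad\Phi_\omega(a(z))=\log\bigl((1+\delta)|z|\bigr)\ \text{ for }|z|\ge1 . \tag{3.2}$$
We also need the scaled Chebyshev polynomials defined by
$$T_l(a(z))=\frac{z^l+(q/z)^l}{1+q^l}.$$
They satisfy $T_l(0)=1$ and $|T_l|\le2\tau^l$ on $E_\tau$. At $a(e^{i\theta})$, the real part of $T_l$ is $\cos l\theta$ and its imaginary part is a nonzero multiple of $\sin l\theta$.

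THEOREM 3.4. *For any sequence of runs with $n\le N-2$ and $m/n\to0$, the measures that put mass $1/n$ at each $\mu_i$ converge weakly to $\omega$.*

*Proof.* Let $\nu$ be a weak limit of a subsequence. It is a probability measure on $\Delta$. Put $Q(\lambda)=\prod_i(\lambda-\mu_i)$. By Lemma 3.2, $|U_n|\le(CGn^2\eta)^{1/2}=o(n)$. Lemma 3.1 then gives
$$\tfrac1n\log|Q|\le\log(1+\delta)+o(1)\quad\text{on }\partial E .$$

We first use a standard argument for such polynomials (cf. [1]). By the maximum principle and (3.2), $\frac1n\log|Q|\le\Phi_\omega+o(1)$ outside $E$. Averaging over small discs and passing to the limit gives $\Phi_\nu\le\Phi_\omega$ there. The difference $\Phi_\nu-\Phi_\omega$ is subharmonic outside $E$, including at infinity, where it is zero. It therefore vanishes outside $E$. It follows that $\nu$ is supported on $E$ and that $\int f\,d\nu=\int f\,d\omega$ for every polynomial $f$. Also $\nu(\{0\})=0$, because $\Phi_\nu(-s)$ stays bounded as $s\downarrow0$.

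It remains to exclude mass in the interior of $E$. The function
$$\psi=\frac1{4\delta}\Bigl(1+2\sum_{l\ge1}q^l\operatorname{Re}T_l\Bigr)$$
is continuous on $E$ and harmonic inside, and $\int\psi\,d\nu=\int\psi\,d\omega=1/(4\delta)$. Put $D(\lambda)=\operatorname{Re}(1/\lambda)-\psi(\lambda)$. Inside $E$ this function is harmonic and bounded below, and by (2.3) it vanishes on $\partial E\setminus\{0\}$. The minimum principle with one exceptional boundary point gives $D\ge0$. Since $D$ is unbounded on the positive axis, $D>0$ in the interior.

The function $\operatorname{Re}(1/\lambda)$, given the value 0 at the origin, is nonnegative and lower semicontinuous on $\Delta$. By (2.7) and Theorem 3.3,
$$\int\operatorname{Re}\frac1\lambda\,d\nu\le\lim\frac{X_n}{2\delta n}=\frac1{4\delta}.$$
Thus $\int D\,d\nu\le0$, and $\nu$ is carried by $\partial E$. Finally, $\int T_l\,d\nu=0$ for $l\ge1$, so all nonconstant Fourier coefficients of $\nu$ in the variable $\theta$ vanish. Hence $\nu=\omega$. ∎

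Next we show that such a run does almost nothing to shorten the remaining iteration. We use the theorem of Crouzeix and Palencia [4]: if a rational function $F$ has no poles in the numerical range of a matrix $B$, then $\|F(B)\|$ is at most $1+\sqrt2$ times the maximum of $|F|$ on that range.

Let $W=\operatorname{diag}(\tau,\dots,\tau^N)$ with $\sqrt q<\tau<1$. The Toeplitz matrix $WAW^{-1}$ has symbol $a(\tau z)$, so its numerical range lies in $E_\tau$. Therefore
$$\|F(A)y\|\le3\tau^{-N}\,\|Wy\|\,\max_{E_\tau}|F| . \tag{3.3}$$

THEOREM 3.5. *For every $\epsilon>0$ there is a $k_0=k_0(\delta,\epsilon)$ with the following property. If a run has $k_0m\le n\le N-2$, then*
$$\|F(A)r_n\|\ge e^{-\epsilon N}\|b\|$$
*for every polynomial $F$ with $F(0)=1$ and $\deg F\le(1-\epsilon)N$.*

*Proof.* Otherwise there is a sequence of counterexamples with $m/n\to0$, and hence with $N\to\infty$. Choose $\sqrt q<\tau<\tau'<1$ with $\log(1/\tau)\le\epsilon/2$. Factor $P=P_1P_2$, where $P_1(0)=P_2(0)=1$ and $P_2$ collects the zeros in $E_{\tau'}$. By Theorem 3.4, $\deg P_2=o(n)$, and the zeros of $P_1$ have limiting distribution $\omega$.

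The zeros of $P_1$ stay a positive distance from $E_\tau$. Summing over these zeros and using (3.2), we get
$$\frac1n\sum\log|\lambda-\mu_i|\to\log(1+\delta)\quad\text{uniformly for }\lambda\in E_\tau .$$
By upper semicontinuity, $\limsup\frac1n\sum\log|\mu_i|\le\Phi_\omega(0)=\log(1+\delta)$. Hence $|1/P_1|\le e^{o(n)}$ on $E_\tau$, and (3.3) gives $\|P_1(A)^{-1}\|\le e^{\epsilon N/2+o(N)}$.

Eventually $\deg(FP_2)<N$. Since $\|w\|\le\sqrt N$, Lemma 2.1(b) gives
$$\frac{2\delta}{\sqrt N}\le\|(FP_2)(A)b\|\le\|P_1(A)^{-1}\|\,\|F(A)r_n\| .$$
Thus $\|F(A)r_n\|\ge e^{-\epsilon N/2-o(N)}$, a contradiction. ∎

COROLLARY 3.6. *Let $0<\epsilon<1$ and $k_0(\delta,\epsilon)\le k\le N-2$. The residuals of GMRES(k) satisfy $\|r_n\|\ge e^{-\epsilon N}\|b\|$ for all $n\le(2-\epsilon)N-k-1$.*

*Proof.* Apply Theorem 3.5 at the restart $n_1=k\lfloor(N-2)/k\rfloor\ge N-k-1$. Each later residual is $F(A)r_{n_1}$ with $F(0)=1$ and $\deg F\le n-n_1$. The earlier residuals have norm at least $\|r_{n_1}\|$. ∎

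## 4. Short restarts

We begin with a speed limit that holds for all restart lengths.

THEOREM 4.1. *Every run with $n\le N-2$ satisfies $X_n\le n/(2\delta)$. If also $m\le2n/3$, then*
$$X_n\le\Bigl(\frac1{2\delta}-c\Bigr)n .$$

*Proof.* Put $\xi_i=(1-\delta^2)\|Mp_i\|^2+2\delta(1-\delta)p_i(1)^2\ge0$. By (2.4) and (2.7),
$$X_n=\frac1{2\delta}\sum_{i=1}^n(1-\xi_i),$$
which proves the first assertion.

From $|a|^2\le4h$ we get $\|L^2p_i\|^2\le16\bigl(\|Mp_i\|^2+p_i(1)^2\bigr)$. By (2.1), $\|Av_i\|\le\|L^2p_i\|+4|p_i(1)|$. Hence $\|Av_i\|^2\le C\xi_i$.

Lemma 2.1(a), applied to $P$, and $\|r_n\|\le\|b\|$ give $\prod_i|\mu_i|\ge(1+\delta)^n\ge1$. In a cycle of length $k$, Lemma 2.2 and Hadamard's inequality give $|\det H|\le4\prod_{i<k}\|Av_i\|$. So the product of $\|Av_i\|$ over the $n-m$ vectors that do not end a cycle is at least $4^{-m}$. If $m\le2n/3$, the geometric mean of these norms is at least $1/16$. Therefore $\sum_i\|Av_i\|^2\ge(n-m)/256\ge n/768$, and $\sum_i\xi_i\ge cn$. ∎

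For the rest of this section we consider GMRES(1):
$$x_{i+1}=x_i+\alpha_ir_i,\qquad r_{i+1}=r_i-\alpha_iAr_i,\qquad\alpha_i=\frac{(r_i,Ar_i)}{\|Ar_i\|^2}\ge\frac14 .$$
Put $\alpha_*=1/(4\delta^2)$. Identity (4.1) below is a version, with boundary terms, of the monotonicity argument that Vecharynski and Langou [17] use for normal matrices.

LEMMA 4.2. *Fix $c_0>0$. Suppose $n\le2N$ and $|r_i(N)|\le e^{-c_0N}$ for $0\le i\le n$. Then, as $N\to\infty$ and uniformly in $n$,*
$$\max_{i\le n}\alpha_i\le\alpha_*+o(1),\qquad X_n=2\delta\sum_{i<n}\alpha_i+o(1),\qquad\sum_{i<n}\alpha_i\ge n\min\{\tfrac12,\alpha_*\}-o(N).$$

*Proof.* The least eigenvalue of $M$ is $4\sin^2\frac{\pi}{2N+2}\ge N^{-2}$, so $\alpha_i\le\|A^{-1}\|\le N^2$. By (2.6), $(r_i,w)-2\delta$ is exponentially small. This proves the formula for $X_n=\sum_{i<n}\alpha_i(r_i,w)$. It also gives $\|Ar_i\|\ge\delta N^{-5/2}$ for large $N$. Thus $r_i(N)/\|Ar_i\|$ is exponentially small, and (2.4) gives $\alpha_i\le\alpha_*+o(1)$.

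Put $d_i=\alpha_i\|Ar_i\|$ and $y_i=\alpha_{i+1}A^Tr_{i+1}+\alpha_iAr_i$. The relations $(A^Tr_{i+1},r_i)=0$ and $r_i=r_{i+1}+\alpha_iAr_i$ imply
$$\alpha_i\alpha_{i+1}(A^Tr_{i+1},Ar_i)=-d_{i+1}^2 .$$
Expanding $\|y_i\|^2$ and using (2.5), we obtain
$$\|y_i\|^2+4\delta\alpha_{i+1}^2r_{i+1}(1)^2=d_i^2-d_{i+1}^2+4\delta\alpha_{i+1}^2r_{i+1}(N)^2. \tag{4.1}$$
In particular $d_{i+1}\le(1+N^{-1})d_i$ for large $N$. Since $d_0/d_n\le CN^{5/2}$, only $O(N^{1/2}\log N)$ of the ratios $d_{i+1}/d_i$ are below $1-N^{-1/2}$.

Call an index $1\le i<n$ *good* if both $d_i/d_{i-1}$ and $d_{i+1}/d_i$ are at least $1-N^{-1/2}$. All but $o(N)$ indices are good. For a good $i$, write $r=r_i$, $\alpha=\alpha_i$ and $\alpha'=\alpha_{i+1}$. By (4.1) at $i$ and at $i-1$,
$$\|y_i\|+|r(1)|+|r(N)|=o(\|Ar\|).$$
Moreover, $\|Mr\|\le C\|Ar\|$ by (2.4).

Take the inner product of $y_i=\alpha'A^Tr+\alpha Ar-\alpha\alpha'A^TAr$ with $Mr$. By (2.5), both $(Ar,Mr)$ and $(A^Tr,Mr)$ equal $\|Mr\|^2+o(\|Ar\|^2)$. By (2.4) and $\|M\|\le4$, we have $(A^TAr,Mr)\le4\|Mr\|^2+o(\|Ar\|^2)$. Consequently,
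$$(\alpha+\alpha'-4\alpha\alpha')\|Mr\|^2\le o(\|Ar\|^2).$$

Fix $\epsilon>0$. If $\alpha+\alpha'<1-\epsilon$, then
$$\alpha+\alpha'-4\alpha\alpha'\ge(\alpha+\alpha')(1-\alpha-\alpha')\ge\epsilon/2 .$$
In that case $\|Mr\|=o(\|Ar\|)$, and (2.4) gives $\alpha=\alpha_*+o(1)$. So, for large $N$, every good index satisfies $\alpha_i+\alpha_{i+1}\ge1-\epsilon$ or $\alpha_i\ge\alpha_*-\epsilon$.

Scan the indices from the left. Form a pair $\{i,i+1\}$ when the first alternative holds, and a singleton otherwise. Apart from $o(N)$ groups, the mean of $\alpha_i$ in each group is at least $\min\{\frac12,\alpha_*\}-\epsilon$. Since $\epsilon$ is arbitrary, the last assertion follows. ∎

Suppose that $\alpha_0,\dots,\alpha_{n-1}\le1/2$. Then the matrices $I-\alpha_iA$ are entrywise nonnegative, and so are $r_n$, $x_n$ and $x_*-x_n$. Hence
$$\|x_*-x_n\|_1\le N-X_n . \tag{4.2}$$
For $\tau>0$, (2.1) gives $\hat r_{i+1}(\tau)\le(1-\alpha_ia(\tau))\hat r_i(\tau)$, and so
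$$\sum_j\tau^jr_n(j)\le2\tau\exp\Bigl(-a(\tau)\sum_{i<n}\alpha_i\Bigr). \tag{4.3}$$
Note that $a(\tau)=-2\delta\log\tau+O(\log^2\tau)$ as $\tau\to1$.

THEOREM 4.3. *For GMRES(1) the following hold.*

(a) *If $0<\delta<1$ and $n\to\infty$ with $n\le N-2$, then $\liminf X_n/n\ge\min\{\delta,1/(2\delta)\}$.*

(b) *If $1/\sqrt2<\delta<1$, $0<t<2\delta$ and $n=\lfloor tN\rfloor$, then $\alpha_0,\dots,\alpha_n<1/2$ for large $N$, and as $N\to\infty$,*
$$\frac1n\sum_{i<n}\alpha_i\to\frac1{4\delta^2},\qquad\frac{X_n}n\to\frac1{2\delta},\qquad\frac{\|x_*-x_n\|_1}N\to1-\frac t{2\delta}.$$

*Proof.* In (a) we may take $N=n+2$. Then $r_i(N)=0$ for $i\le n$, and Lemma 4.2 applies.

For (b), choose $\bar\alpha$ with $\alpha_*<\bar\alpha<1/2$ and $2\delta\bar\alpha t<1$. Then choose $\tau>1$ so close to 1 that $|a(\tau)|\bar\alpha t<\log\tau$. Suppose that $i\le n$ and $\alpha_0,\dots,\alpha_{i-1}\le\bar\alpha$. By (4.3), for large $N$ we have $0\le r_l(N)\le e^{-c_0N}$ for all $l\le i$, with $c_0>0$ independent of $i$ and $N$. Lemma 4.2 gives $\alpha_i\le\bar\alpha$.

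By induction, the hypothesis of Lemma 4.2 holds up to $n$. The first two limits follow from that lemma, and the third follows from (1.1) and (4.2). ∎

## 5. Comparison of restart lengths

Table 1 collects the speeds obtained above. Superscripts in the next theorem indicate the restart length.

Table 1. Advance per iteration as $n\to\infty$ with $n\le N-2$

| Restart length | Range of $\delta$ | $X_n/n$, up to $o(1)$ |
|---|---|---|
| $k=1$ | $0<\delta\le1/\sqrt2$ | at least $\delta$ |
| $k=1$ | $1/\sqrt2<\delta<1$ | $1/(2\delta)$ |
| every $k\ge2$ | $0<\delta<1$ | at most $1/(2\delta)-c$ |
| large $k$ | $0<\delta<1$ | $1/2+O(k^{-1/6})$ |

THEOREM 5.1. (a) *If $1/2<\delta<1$, there is an $n_0(\delta)$ such that*
$$X_n^{(1)}\ge X_n^{(k)}+cn\qquad\text{for all }k\ge n_0\text{ and }n_0\le n\le N-2 .$$

(b) *If $1/\sqrt2<\delta<1$, there is an $n_0(\delta)$ such that*
$$\|x_*-x_n^{(k)}\|_1\ge\|x_*-x_n^{(1)}\|_1+cn\qquad\text{for all }k\ge2\text{ and }n_0\le n\le N-2 .$$

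*Proof.* Part (a) follows from Theorems 3.3 and 4.3(a), since $m/n\le1/k+1/n$ and $\min\{\delta,1/(2\delta)\}>1/2$.

In (b) we have $\lceil n/k\rceil\le2n/3$ for $n\ge2$. So Theorems 4.1 and 4.3(a) give $X_n^{(1)}\ge X_n^{(k)}+cn$ for large $n$. By (2.4), the steps of GMRES(1) satisfy $\alpha_i\le\alpha_*<1/2$ for $i<n$. Now apply (1.1) and (4.2). ∎

Shortening the cycles also lowers the iteration count under a residual stopping criterion.

THEOREM 5.2. *Let $1/\sqrt2<\delta<1$, $0<\kappa<\frac23(1-\delta)$ and $k=\lfloor\kappa N\rfloor$. There is an $\epsilon=\epsilon(\delta,\kappa)>0$ such that, for large $N$ and the criterion $\|r_n\|<e^{-\epsilon N}\|b\|$,*

(a) *GMRES(k) needs more than $(2-2\kappa)N$ iterations;*

(b) *a run of cycles of length 1 followed by one cycle of length $k$ meets the criterion within $(2\delta+\kappa)N<(2-2\kappa)N$ iterations.*

*Proof.* Take $n=\lfloor2\delta(1-\kappa/2)N\rfloor$ cycles of length 1, so that $n+k\le(2\delta+\kappa)N$. After the final cycle, the residual norm is at most $\|T_k(A)r_n\|$. Put $\tau=e^{-s}$ with $s>0$ small. By (3.3), (4.3) and Theorem 4.3(b),
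$$\|T_k(A)r_n\|\le12\,\tau^{k-N}\exp\Bigl(-a(\tau)\sum_{i<n}\alpha_i\Bigr)=\exp\Bigl(-N\bigl[\tfrac12\kappa s+O(s^2)+o(1)\bigr]\Bigr).$$
Fixing $s$ small enough proves (b) for all sufficiently small $\epsilon$. If also $\epsilon<\kappa$, then (a) follows from Corollary 3.6. ∎

These results describe Yun's block matrix on a wide grid. Let $\mathcal A=I\otimes A_\delta+A_\gamma\otimes I$ have $N'$ blocks, and take the right-hand side $\mathbf 1\otimes b$, where $\mathbf 1=(1,\dots,1)^T$. The vector $\mathcal A^j(\mathbf 1\otimes b)$ agrees with $\mathbf 1\otimes A^jb$ outside its first and last $j$ blocks, and its entries are bounded independently of $N'$. So the Krylov inner products, divided by $N'$, tend to those of the one-dimensional system as $N'\to\infty$. The residual polynomial of any fixed run with $n\le N-2$ then converges to the one studied here.

The square grids with $\delta=\gamma=0.2$ in Yun's tables are not covered. For $\delta\le1/2$ we have proved the half-speed law and the lower bound on the iteration count, but not that some shorter restart is faster. We have also not analyzed GMRES(1) after its residual reaches the outflow boundary, which is why Theorem 5.2(b) ends with one long cycle.
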